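# A Sharp Iterated-Logarithm Condition for the Consistency of Cross-Validated Conditional Density Estimates with Continuous and Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel estimator of a conditional density with mixed data when all smoothing parameters are chosen by leave-one-out least squares cross-validation. The data are i.i.d., the continuous kernels are Gaussian, and in each category the covariate density is bounded above and below on a cube. The response bandwidths are at most one, and the covariate window has volume at least $1/n$. In this setting the estimator is consistent in total variation under a condition that requires neither smoothness, boundedness nor square integrability. For a response with one continuous component, it suffices that the mean energy of the conditional characteristic function between frequencies $\omega$ and $2\omega$ be $o(1/\log\log\omega)$. This rate is sharp. For each $a>0$ we give a model with energy asymptotic to $a\log 2/\log\log\omega$ in which cross-validation discards a relevant binary covariate if its squared effect is below $a/12$, and is consistent if the squared effect is above $a/12$.

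## 1 Introduction

A conditional density estimate with mixed data has one smoothing parameter for each variable, so in practice the data must choose them. Racine & Li (2000) proposed least squares cross-validation for this purpose. Their main theorem asserts consistency when the conditional density has four bounded derivatives. It assumes that the selected bandwidths shrink and that the effective sample size diverges. Its key step is that the categorical smoothing parameters then tend to zero.

This paper asks how far that conclusion extends. We remove the smoothness assumption, do not require the bandwidths to shrink, and derive the divergence of the effective sample size. In exchange we use Gaussian kernels and assume that the covariate density is bounded above and below.

The answer is expressed through $F(N)$, the best population least squares score available at resolution $N$, and its increment $\Delta(N)=F(2N)-F(N)$. The effective sample size diverges if $\Delta\to0$, and the estimator is consistent if $\Delta\log(2+F)\to0$. The logarithm cannot be removed. Between the two conditions the bandwidths can behave exactly as Racine and Li assume while a relevant categorical variable is smoothed out completely. The reason is that pooling categories can make the design smoother, which lowers the bias of a ratio estimator. This failure has no counterpart in estimation without covariates.

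The closest later work is Hall, Racine & Li (2004). They obtain the asymptotics of the selected parameters, including the removal of irrelevant covariates, for smooth densities and bandwidths in a restricted range; see also Fan & Yim (2004). Without covariates, Stone (1984) proved that cross-validation is asymptotically optimal for bounded densities with bounded marginals, and Devroye (1989) showed that it can undersmooth and be inconsistent for densities with infinite peaks. For regression, Conn & Li (2019) treat $K$-fold cross-validation, and Schafgans & Zinde-Walsh (2026) treat certain singular designs. Bertin, Lacour & Rivoirard (2016) and Bott & Kohler (2016) study other selectors for conditional densities. The dependence of the bias of a ratio estimator on the design is classical (Fan (1992)). To our knowledge, none of this work locates the limit of consistency of the cross-validated conditional density estimator.

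Section 2 gives the estimator and the main theorem. Section 3 derives explicit criteria, including pointwise consistency for smooth densities. Section 4 proves sharpness, and Section 5 concludes. Four lemmas are proved in Appendix A.

## 2 Cross-Validating a Conditional Density with Mixed Data

### 2.1 Background and Notation

Write $X=(X^d,X^c)$, $Y=(Y^d,Y^c)$ and $Z=(X,Y)$. The categorical parts take finitely many values and may be absent. The continuous parts have dimensions $p\ge0$ and $q\ge1$, and $d=p+q$. The case $q=0$ is treated in Section 3.2. Integrals include sums over categories.

Let $f$ be the density of $X$, $g(y|x)$ the conditional density, and $g_0$ the marginal density of $Y$. Put $d\nu=f(x)\,dx\,dy$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$, and $\|\cdot\|_1$ to $L^1(\nu)$. We call $\hat g$ *consistent* if $\|\hat g-g\|_1\to0$ in probability. Positive constants $c,C$ may depend on the distribution, but not on $n$ or on the smoothing parameters.

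### 2.2 Hybrid Kernels and the Population Score

For a variable with $c_t$ categories we use the kernel of Aitchison & Aitken (1976). It equals $1-\lambda_t$ at equal arguments and $\lambda_t/(c_t-1)$ otherwise, where $0\le\lambda_t\le1-1/c_t$. Let $\Lambda$ denote a product of these kernels and $\phi$ the standard normal density. For $\theta=(\lambda,h,b)$ with $h\in(0,\infty]^p$ and $b\in(0,1]^q$, set

$$K(x,x')=\Lambda(x^d,x'^d)\prod_{t=1}^p e^{-(x_t-x_t')^2/2h_t^2},\qquad L(y,y')=\Lambda(y^d,y'^d)\prod_{t=1}^q\frac1{b_t}\phi\Big(\frac{y_t-y_t'}{b_t}\Big).$$

Put

$$\bar h_t=\min(h_t,1),\quad |h|=\prod_t\bar h_t,\quad |b|=\prod_tb_t,\quad N(\theta)=\frac1{|h||b|},\quad v(\theta)=\frac{N(\theta)}n.$$

Thus $1/v$ is the effective sample size.

Let $\mu(x)=EK(x,X)$. Let $T=T_\theta$ be the integral operator with kernel $T(z,z')=K(x,x')L(y,y')/\mu(x)$ with respect to $\nu$. Its covariate factor, with kernel $K/\mu$, is denoted by $A$. Define

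$$J(\theta)=2\langle g,Tg\rangle-\|Tg\|^2,\qquad F(N)=\sup_{N(\theta)\le N}J(\theta),\qquad \Delta(N)=F(2N)-F(N),$$

and $\Delta^*(N)=\sup_{N'\ge N}\Delta(N')$.

Since $Tg\le C/|b|$, the function $F$ is finite for every $g$. It is nondecreasing. Taking $K$ constant and leaving $Y^d$ unsmoothed gives $Tg=Lg_0$, where $L$ is a positive contraction. Hence

$$F(1/|b|)\ge\langle g_0,Lg_0\rangle>0.\tag{1}$$

### 2.3 Cross-Validated Estimation of $g(Y|X)$

The estimator and the criterion are

$$\hat g_\theta(y|x)=\frac{\sum_jK(x,X_j)L(y,Y_j)}{\sum_jK(x,X_j)},$$

$$CV(\theta)=\frac1n\sum_i\int\hat g_{-i}(y|X_i)^2dy-\frac2n\sum_i\hat g_{-i}(Y_i|X_i)\equiv\hat I_1-2\hat I_2.$$

Here $0/0=0$, and $\hat g_{-i}$ omits observation $i$, as in Hall, Racine & Li (2004).

**Assumption (A1)** The $Z_i$ are i.i.d. The support of $X$ is $\mathcal D\times[0,1]^p$ with $\mathcal D$ finite, and $f$ is bounded away from zero and infinity there.

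**Assumption (A2)** $\hat\theta$ is a measurable choice from $\Theta_n=\{\theta:n|h|\ge1\}$ such that $CV(\hat\theta)\le\inf_{\Theta_n}CV+1/n$. We write $\hat g=\hat g_{\hat\theta}$ and $\hat v=v(\hat\theta)$.

The set $\Theta_n$ allows infinite covariate bandwidths and arbitrarily small response bandwidths. Under (A1), $\mu\asymp|h|$. The kernels of $T$ and $A$ therefore have row integrals one and bounded column integrals, so these operators are uniformly bounded on $L^1$ and $L^2$.

**Theorem 2.1** *Assume (A1) and (A2).*

*(i) If $\Delta(N)\to0$, then $\hat v=o_p(1)$ and $J(\hat\theta)=F(n)+o_p(1)$.*

*(ii) The estimator $\hat g$ is consistent if*

$$\Delta(N)\log\{2+F(N)\}\to0.\tag{2}$$

*(iii) Suppose that $g\le Cg_0+u$ with $u\in L^r(\nu)$ for all $1\le r<2$. If $\hat g$ is consistent, or merely $\hat v=o_p(1)$, then $\Delta(N)\to0$.*

If $\Delta\to0$ then $F(N)=o(\log N)$, so the extra factor in (2) is $O(\log\log N)$.

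**Proof:** We use Lemmas A.1–A.4 and the histogram energy $S(\theta)$ defined in Appendix A.

(i) By Lemma A.1(b), $S(\theta)\le C\log(2N(\theta))$, so the remainder in Lemma A.2 is uniformly $o(1)$. Fix $\delta\in(0,1]$. Every $\theta$ with $N(\theta)\le\delta n$ lies in $\Theta_n$, and $F(n)-F(\delta n)\to0$. By Lemma A.2(a), with probability tending to one,

$$CV(\hat\theta)\le-F(n)+C\delta+o(1).\tag{3}$$

The right side is negative for small $\delta$. Lemma A.3 then gives $\hat v\le n^{1/5}$ with probability tending to one.

Now $J(\hat\theta)\le F(n)+\Delta^*(n)(1+\hat v)$, and the constant $F_0$ of Lemma A.2 is at most $F(n)+o(1)$. Lemma A.2(b) and (3) yield

$$c\hat v\le C\delta+o(1)(1+\hat v).$$

As $\delta$ is arbitrary, $\hat v=o_p(1)$. Lemma A.2(a) and (3) now give $J(\hat\theta)=F(n)+o_p(1)$.

(ii) By (i) and Lemma A.4(a), it is enough to show that $\|T_{\theta_n}g-g\|_1\to0$ for every deterministic sequence with $N(\theta_n)\le n$ and $J(\theta_n)\ge F(n)-o(1)$.

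Since $F$ is nondecreasing, (2) also holds with $\Delta^*$ in place of $\Delta$. We can therefore choose integers $m=m_n\to\infty$ such that

$$m\Delta^*(n)\to0,\qquad 2^{-m/4}\{1+F(n)\}\to0.$$

Let $u_n=\Pi M_\beta g$ be as in Lemma A.1, with $\beta=2^{-m}b$ and with covariate cells $2^{-m}$ times as wide as those of $\theta_n$. Apply Lemma A.1(a) with $m_0=m$ and $N=2^{(m+1)d}n$. This gives

$$\|u_n\|^2\le F(n)+o(1).$$

The operator $\Pi M_\beta$ is symmetric and preserves categories. It averages over displacements of order $2^{-m}$ in units of $(\bar h,b)$, with Gaussian tails. In these units the $z$-derivatives of $T(z,z')$ are bounded by $CG(z,z')$, where $G$ is the envelope of Appendix A. Thus $|(I-\Pi M_\beta)Tg(z)|\le C2^{-m}EG(z,Z)$. By (10) and Lemma A.1(b),

$$|\langle g-u_n,Tg\rangle|\le C2^{-m}S(\theta_n)\to0.$$

The identity

$$J(\theta_n)=\|u_n\|^2-\|u_n-Tg\|^2+2\langle g-u_n,Tg\rangle$$

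now shows that $\|u_n-Tg\|\to0$. Also $u_n\to g$ in $L^1$, so $Tg\to g$ in measure. Both are probability densities for $\nu$, and Scheffé's lemma gives convergence in $L^1$.

(iii) By Lemma A.4(b) we may assume $\hat v=o_p(1)$. Let $P$ denote $\nu$-averaging over the cells of $\theta$, so that $S=\|Pg\|^2$. Since $L\ge c/|b|$ within a cell, (1) gives

$$\|Pg_0\|^2\le CF(1/|b|).\tag{4}$$

Moreover $\|Pu\|^2\le\|Pu\|_\infty^{2-r}\|u\|_r^r\le C_rN(\theta)^{(2-r)/r}$. Take $r$ close to 2. For $N(\theta)\le\delta n\le n$, the remainder in Lemma A.2 is then at most $Cn^{-1/50}\{1+F(\delta n)\}$.

For large $n$ there is an outcome on which $\hat v\le\delta/4$ and Lemma A.2(a) holds. Comparing $\hat\theta$ with all $\theta$ such that $N(\theta)\le\delta n$ gives

$$F(\delta n)-F(\delta n/4)\le C\delta+Cn^{-1/50}\{1+F(\delta n)\}.$$

Iterate this with $\delta=1$ along $n=4^j$. Since $\sum_j4^{-j/50}<\infty$, we get $F(n)=O(\log n)$. The last term is therefore $o(1)$, and $\limsup\Delta\le C\delta$ for every $\delta$. ∎

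## 3 Applications

### 3.1 Explicit Conditions

**Corollary 3.1** *Under (A1) and (A2), $\hat g$ is consistent whenever $E\int g(y|X)^2dy<\infty$.*

**Proof:** Here $J=\|g\|^2-\|g-Tg\|^2$. So $F$ is bounded and monotone, and (2) holds. ∎

For $q=1$ define

$$\varphi_\xi(x,y^d)=E\big[e^{i\xi Y^c}1\{Y^d=y^d\}\mid X=x\big],\qquad e(\omega)=\frac1{2\pi}\int_{\omega<|\xi|\le2\omega}\sum_{y^d}E|\varphi_\xi(X,y^d)|^2\,d\xi.$$

**Corollary 3.2** *Assume (A1), (A2) and $q=1$. Then*

$$\limsup_{N\to\infty}\Delta(N)\log\{2+F(N)\}\le C\limsup_{\omega\to\infty}e(\omega)\log\log\omega,\tag{5}$$

*where $C$ does not depend on $g$. In particular, $\hat g$ is consistent if $e(\omega)=o(1/\log\log\omega)$.*

**Proof:** Suppose that $e(\omega)\le a/\log\log\omega$ for large $\omega$. Always $e(\omega)\le C\omega$. Put $\kappa(u)=e^{-u^2/2}$, and let $A'$ be the uniformly bounded factor of $T$ that acts on $(x,y^d)$. Then

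$$J(\theta)=\frac1{2\pi}\int\big\{2\kappa(b\xi)\,\mathrm{Re}\langle\varphi_\xi,A'\varphi_\xi\rangle-\kappa(b\xi)^2\|A'\varphi_\xi\|^2\big\}d\xi.$$

It follows that $J(\theta)=O(1+\log(1/b))$. Also $|\kappa(u)^j-\kappa(2u)^j|\le C\min(u^2,u^{-2})$ for $j=1,2$. For small $b$, doubling $b$ therefore changes $J$ by at most

$$C\sum_{l\in\mathbb Z}4^{-|l|}e(2^l/b)\le Ca/\log\log(1/b).$$

If $F$ is bounded, the left side of (5) is zero. Otherwise, for large $N$, any $\theta$ that nearly attains $F(2N)$ has $\log(1/b)\ge cF(2N)$. Doubling its $b$ gives a competitor for $F(N)$. Hence $\Delta(N)\le Ca/\log\{cF(N)\}$. ∎

Part (iii) of the theorem gives failures. Suppose $Y$ is scalar, $g(y|x)\asymp y^{-\alpha}$ on $(0,1]$ uniformly in $x$, and $g$ is bounded elsewhere. For $0\le\alpha<1/2$, Corollary 3.1 applies. For $1/2\le\alpha<1$, (4) gives $F(N)\ge c\log N$, so $\hat g$ is not consistent.

### 3.2 Pointwise Consistency

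Under (A1) and continuity of $f$, we recover the conclusion of Racine & Li (2000) with a Lipschitz condition in place of four derivatives.

**Corollary 3.3** *Assume (A1) and (A2). Let $f$ be continuous on its support, and let $g$ be bounded and Lipschitz in its continuous arguments. Then $\hat g(y|x)-g(y|x)=o_p(1)$ for every $y$ and every $x$ in the support.*

**Proof:** Take $\lambda=0$ and all bandwidths equal to $n^{-1/(d+1)}$. For this choice, both $v$ and $\|g-Tg\|^2\le2\|g-Tg\|_\infty$ are $O(n^{-1/(d+1)})$. Lemma A.2, with $F_0=\|g\|^2$, then gives $\hat v\le n^{-c}$ with probability tending to one.

Fix $z$. The variables $T(z,Z_j)$ and $K(x,X_j)/\mu(x)$ are bounded by $CN(\theta)$ and have variances at most $CN(\theta)$. Bernstein's inequality on a grid of polynomial size shows that $\hat g_\theta(z)-T_\theta g(z)=o_p(1)$ uniformly over $v\le n^{-c}$.

Finally, $T_\theta g(z)$ extends to a jointly continuous function of $(\theta,z)$ on the compact parameter set that includes zero bandwidths. This is because normalized truncated Gaussian laws are weakly continuous in their centre and scale. If $\|T_{\theta_n}g-g\|_1\to0$, every limit point $\theta_*$ satisfies $T_{\theta_*}g=g$ almost everywhere, hence everywhere. The proof of Theorem 2.1(ii) therefore gives $T_{\hat\theta}g(z)\to g(z)$ in probability. ∎

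For a purely categorical response ($q=0$), restrict the search to $n|h|\ge k_n$, where $k_n/\log n\to\infty$ and $k_n=o(n)$. Lemmas A.1, A.2(a) and A.4(a) do not use $q\ge1$. Since $v\le1/k_n$ and $F$ is bounded, Lemma A.2(a) gives $J(\hat\theta)=F(n)+o_p(1)$. The rest of the argument is unchanged, so Corollaries 3.1 and 3.3 hold for this restricted search.

## 4 Sharpness: Discarding a Relevant Binary Covariate

Let $X^c$ be uniform on $[0,1]$. Let $X^d$ be binary, with $P(X^d=1|X^c)$ equal to $1/3$ for $X^c<1/2$ and to $2/3$ otherwise. Assumption (A1) holds.

Fix $a>0$. Let $\psi$ be a nonincreasing density on $(0,1]$ such that

$$\psi(y)^2=\frac{3a}{y\log\log(1/y)}\quad\text{for all small }y.$$

Let $\chi_0\ne\chi_1$ be Lipschitz densities supported in $[4,5]$, and put $w(x)=\cos(\pi x^c)$. The model is

$$g(y|x)=\tfrac13\big\{(1+w(x))\psi(y)+(1-w(x))\psi(y-2)+\chi_{x^d}(y)\big\}.\tag{6}$$

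Let $\bar g$ be the density of $Y$ given $X^c$ alone. The squared effect of $X^d$ is

$$\rho=\|g-\bar g\|^2=\tfrac2{81}\int(\chi_1-\chi_0)^2,$$

which can be any positive number. The value $\lambda=1/2$ removes $X^d$ from the estimator.

**Theorem 4.1** *In model (6), $e(\omega)\sim a\log2/\log\log\omega$. Under (A2), $\hat h\to0$, $\hat b\to0$ and $n\hat h\hat b\to\infty$ in probability. Moreover, in probability:*

*(i) if $\rho>a/12$, then $\hat\lambda\to0$ and $\|\hat g-g\|_1\to0$;*

*(ii) if $\rho<a/12$, then $\hat\lambda\to1/2$ and $\|\hat g-\bar g\|_1\to0$, so $\hat g$ is not consistent.*

Thus $o(1/\log\log\omega)$ in Corollary 3.2 cannot be replaced by any positive multiple of $1/\log\log\omega$. By (5), the zero limit in (2) cannot be replaced by any positive upper bound on the limit superior either.

**Proof:** *Step 1: the spectrum.* Write $\hat\psi(\xi)=\xi^{-1}\int_0^\xi\psi(u/\xi)e^{iu}du$. The function $(\log\log\xi/\xi)^{1/2}\psi(u/\xi)$ tends to $(3a/u)^{1/2}$, and on each $(0,M]$ it is eventually dominated by $Cu^{-1/2}$. By monotonicity, its oscillatory integral beyond $M$ is $O(M^{-1/2})$. Since $|\int_0^\infty u^{-1/2}e^{iu}du|^2=\pi$,

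$$\xi|\hat\psi(\xi)|^2\sim3\pi a/\log\log\xi.$$

The first two terms of (6) have mean squared Fourier transform $|\hat\psi|^2(3+\cos2\xi)/9$. The transform of the third is $O(1/\xi)$. This gives the asymptotics of $e$, and (5) gives $\Delta\to0$.

Put $H(b)=(2\int\psi L\psi-\int(L\psi)^2)/3$ and $m(u)=1-(1-e^{-u^2/2})^2$. Then $H$ is positive and decreasing, and as $b\to0$,

$$-bH'(b)=\frac1{3\pi}\int_0^\infty\frac ub\Big|\hat\psi\Big(\frac ub\Big)\Big|^2\{-m'(u)\}\,du\sim\frac a{\log\log(1/b)}.$$

Here the range $u<\sqrt b$ is negligible, and dominated convergence applies to the rest. Consequently, for fixed $\gamma>0$,

$$H(1/N)\sim\frac{a\log N}{\log\log N},\qquad H(1/N)-H\big((\log N)^\gamma/N\big)\to a\gamma.\tag{7}$$

The same Fourier representation shows that $\int\psi L\psi-\int(L\psi)^2\to0$.

*Step 2: the score.* Put $B=\|w-Aw\|^2$ and $R=\|x^d-Ax^d\|^2$, with norms in $L^2(f)$. The three terms of (6) have separated supports in $y$, so their cross terms in $J$ vanish as $b\to0$. A term $u(x)\psi(y)$ contributes $3H(b)(\|u\|^2-\|u-Au\|^2)+o(1)$. Summing the contributions,

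$$J(\theta)=H(b)\big(1-\tfrac23B\big)+c_\chi-\tfrac92\rho R+\epsilon(\theta).\tag{8}$$

Here $c_\chi$ is a constant, and $\epsilon$ is bounded and tends to zero with $b$, uniformly in $(h,\lambda)$.

As $h\to0$, uniformly in $\lambda$,

$$R\to R_0(\lambda)=\frac13\Big(\frac{2\lambda}{1+\lambda}\Big)^2+\frac23\Big(\frac\lambda{2-\lambda}\Big)^2.$$

This limit vanishes only at $\lambda=0$, and $R_0(1/2)=2/9$.

*Step 3: the bias.* We claim that

$$c\bar h^4\le B\le C\bar h^3,\qquad B\le C\bar h^4\ \text{ if }\lambda=\tfrac12,\qquad B\ge c_\delta\bar h^3\ \text{ if }\lambda\le\tfrac12-\delta.\tag{9}$$

In either category, $Aw$ is a Gaussian average of $w$ with a weight equal to $(1+\lambda)/3$ on one half of $[0,1]$ and $(2-\lambda)/3$ on the other. Let $j_s$ be the jump of this weight at $s\in\{0,\frac12,1\}$, so that $|j_{1/2}|=(1-2\lambda)/3$. For $h\le1$, Taylor's formula and integration by parts give

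$$Aw(x)-w(x)=\frac{h\,w'(x^c)}{D(x)}\sum_sj_s\,\phi\Big(\frac{s-x^c}h\Big)+O(h^2),\qquad D\asymp1.$$

The terms $s=0,1$ are $O(h^2)$ because $w'(0)=w'(1)=0$. For small $h$, the term $s=1/2$ has squared norm of exact order $(1-2\lambda)^2h^3$. On $[1/8,1/4]$ we also have $Aw-w=h^2w''/2+o(h^2)$. These facts prove (9) for small $h$.

On $h_0\le h\le\infty$, $B$ is continuous in $(h,\lambda)$. It is positive because $Aw<w$ near $x^c=0$. Compactness completes the proof of (9).

*Step 4: optimization.* For $N(\theta)\le n$, consider the deficit $\mathcal E=H(1/n)+c_\chi-J(\theta)$. Take $b=1/(nh)$. By (7)–(9):

- the choice $\lambda=0$, $h=(\log n)^{-1/3}$ has $\mathcal E\to a/3$;
- the choice $\lambda=1/2$, $h=(\log n)^{-1/4}$ has $\mathcal E\to a/4+\rho$.

Conversely, take any sequence with $N(\theta)\le n$ and $\mathcal E$ bounded above. Pass to a subsequence on which $\lambda\to\lambda_*$. By (8), $H(b)=H(1/n)-O(1)$, so $b\to0$. Also by (8), $B\le(\log n)^{-1+o(1)}$.

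Then (9) gives $h\le(\log n)^{-1/4+o(1)}$, and $h\le(\log n)^{-1/3+o(1)}$ if $\lambda_*<1/2$. Since $b\ge1/(nh)$, (7) and (8) give

$$\liminf\mathcal E\ge\begin{cases}a/3+\frac92\rho R_0(\lambda_*),&\lambda_*<1/2,\\ a/4+\rho,&\lambda_*=1/2.\end{cases}$$

Every sequence with $N(\theta)\le n$ and $J(\theta)=F(n)-o(1)$ therefore has $h,b\to0$. It has $\lambda\to0$ if $\rho>a/12$, and $\lambda\to1/2$ if $\rho<a/12$. Theorem 2.1(i) transfers these conclusions to $\hat\theta$ and gives $n\hat h\hat b\to\infty$.

In the two cases $Tg$ tends in $L^1$ to $g$ and to $\bar g$ respectively. Lemma A.4(a) finishes the proof. ∎

## 5 Conclusion

With Gaussian kernels and under (A1) and (A2), cross-validation is consistent for every square-integrable conditional density, and more generally under (2). Condition (2) is sharp as a rate condition, but it is not necessary for each individual distribution. Theorem 4.1 shows that, at the critical rate, two models with the same spectral asymptotics can behave in opposite ways. We have not treated the boundary case $\rho=a/12$, other kernels, or covariate densities that approach zero.

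## References

Aitchison, J. & Aitken, C. G. G. (1976), 'Multivariate binary discrimination by the kernel method', *Biometrika* **63**, 413–420.

Bertin, K., Lacour, C. & Rivoirard, V. (2016), 'Adaptive pointwise estimation of conditional density function', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **52**, 939–980.

Bott, A.-K. & Kohler, M. (2016), 'Adaptive estimation of a conditional density', *International Statistical Review* **84**, 291–316.

Conn, D. & Li, G. (2019), 'An oracle property of the Nadaraya–Watson kernel estimator for high-dimensional nonparametric regression', *Scandinavian Journal of Statistics* **46**, 735–764.

Devroye, L. (1989), 'On the non-consistency of the $L_2$-cross-validated kernel density estimate', *Statistics & Probability Letters* **8**, 425–433.

Devroye, L. (1991), Exponential inequalities in nonparametric estimation, *in* G. Roussas, ed., 'Nonparametric Functional Estimation and Related Topics', Kluwer, pp. 31–44.

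Fan, J. (1992), 'Design-adaptive nonparametric regression', *Journal of the American Statistical Association* **87**, 998–1004.

Fan, J. & Yim, T. H. (2004), 'A crossvalidation method for estimating conditional densities', *Biometrika* **91**, 819–834.

Hall, P., Racine, J. & Li, Q. (2004), 'Cross-validation and the estimation of conditional probability densities', *Journal of the American Statistical Association* **99**, 1015–1026.

Jones, R. L., Kaufman, R., Rosenblatt, J. M. & Wierdl, M. (1998), 'Oscillation in ergodic theory', *Ergodic Theory and Dynamical Systems* **18**, 889–935.

McDiarmid, C. (1989), On the method of bounded differences, *in* 'Surveys in Combinatorics', Cambridge University Press, pp. 148–188.

Racine, J. & Li, Q. (2000), 'Nonparametric estimation of conditional distributions in the presence of continuous and categorical data', working paper.

Schafgans, M. & Zinde-Walsh, V. (2026), 'Multivariate kernel regression in vector and product metric spaces', arXiv:2601.03750.

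Stone, C. J. (1977), 'Consistent nonparametric regression', *Annals of Statistics* **5**, 595–620.

Stone, C. J. (1984), 'An asymptotically optimal window selection rule for kernel density estimates', *Annals of Statistics* **12**, 1285–1297.

## A Auxiliary Results

Assume (A1) throughout, and write $k=n|h|$ and $N=N(\theta)$ where no confusion arises. We use McDiarmid's (1989) inequality: if changing any one of $n$ independent arguments changes a function by at most $\delta$, then it deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(n\delta^2)}$.

Round each $\bar h_t$ and $b_t$ down to a power of two, and call the resulting vector $s$ the *scale* of $\theta$. A *cell* $\Gamma$ is a category times a dyadic rectangle with sides $s$, so $\nu(\Gamma)\asymp1/N$. Put

$$S(\theta)=\sum_\Gamma P(Z\in\Gamma)^2/\nu(\Gamma).$$

For $0<\gamma\le1$ define the envelope $G=G_xG_y$ by

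$$G_x=|h|^{-1}e^{-\gamma\sum_t|x_t-x_t'|/\bar h_t},\qquad G_y=|b|^{-1}e^{-\gamma\sum_t|y_t-y_t'|/b_t}.$$

Unless stated otherwise, $\gamma$ is a small fixed constant. We have $T(z,z')\le CG(z,z')$ and

$$EG(Z_1,Z_2)\le C\gamma^{-d}S,\qquad\sup_zEG(z,Z)\le C\gamma^{-d}\sqrt{NS}.\tag{10}$$

For the first bound, apply the Cauchy–Schwarz inequality at each displacement between cells. For the second, use $P(Z\in\Gamma)^2\le CS/N$.

Let $Y'$ be a copy of $Y$ that is conditionally independent of it given $X$. Jensen's inequality gives

$$|b|S\le C\,P(|Y_t-Y_t'|\le b_t\text{ for all }t).\tag{11}$$

So $|b|S$ is bounded, and it tends to zero uniformly as $|b|\to0$.

### A.1 Comparison with Projections

The operator $A$ is not self-adjoint, so a finer bandwidth need not improve $J$. The next lemma shows that it does so on average over scales, up to a small error. Comparing smooth averages with dyadic martingales is a standard device; see Jones, Kaufman, Rosenblatt & Wierdl (1998).

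Let $\Pi$ denote $f$-averaging in $x$ over covariate cells with dyadic sides $s_x$. Let $M_\beta$ denote Gaussian convolution in $y^c$ with bandwidths $\beta/\sqrt2$, where $\beta\in(0,1]^q$. Both are $L^1$ contractions. By approximation with continuous functions, $\Pi M_\beta g\to g$ in $L^1$ as $s_x,\beta\to0$.

**Lemma A.1** *(a) If $N\ge1/(|s_x||\beta|)$ and $m_0\ge1$ is an integer, then*

$$(1-C2^{-m_0/4})\|\Pi M_\beta g\|^2\le F(N)+Cm_0\Delta^*(N).$$

*(b) If $\Delta$ is bounded, then $S(\theta)\le C\{1+F(N(\theta))\}$.*

*(c) $F(\infty)=\|g\|^2$, whether finite or infinite.*

**Proof:** Let $A_m$ have $\lambda=0$ and bandwidths $2^{-m}s_x$, and let $\Pi_m$ be the projection at that scale. Put $D_0=\Pi_0$, $D_l=\Pi_l-\Pi_{l-1}$, and

$$Q_m=A_m+A_m^*-A_m^*A_m=I-(I-A_m)^*(I-A_m).$$

Let $G_x$ be the envelope at level $m$. For $l\ge m$, the kernel of $A_m$ oscillates by at most $C2^{m-l}G_x$ over a cell of level $l$, in either argument. The Schur test gives

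$$\|A_m(I-\Pi_l)\|+\|A_m^*(I-\Pi_l)\|\le C2^{m-l}.$$

For $l\le m$, let $u$ be constant in $x$ on cells of level $l$. By Jensen's inequality, $\|u-A_mu\|^2$ is at most the integral of $|u(x)-u(x')|^2$ against the kernel. Only pairs in the same category and in different cells contribute. The $G_x$-mass of such pairs with one point in a given cell is at most $C2^{l-m}$ times the volume of that cell. Hence $\|(I-A_m)\Pi_l\|\le C2^{(l-m)/2}$.

Together these bounds give $\|(Q_m-\Pi_m)D_l\|\le C2^{-|m-l|/2}$ for all $l,m$. Since $Q_m-\Pi_m$ is self-adjoint,

$$\|D_{l'}(Q_m-\Pi_m)D_l\|\le C2^{-|m-l|/4-|m-l'|/4}.$$

Take $u=M_\beta g$, which lies in $L^2(\nu)$, and put $e_l=\|D_lu\|^2$. By the Cauchy–Schwarz inequality,

$$\langle u,Q_mu\rangle\ge\sum_{l\le m}e_l-C\sum_l2^{-|m-l|/4}e_l.$$

Average over $m\ge m_0$ with weights $\pi_m=\eta(1-\eta)^{m-m_0}$, where $\eta$ is a small constant. The coefficient of $e_l$ is at least

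- $(1-C\eta)(1-\eta)^{l-m_0}\ge0$ for $l\ge m_0$;
- $1-C\eta\ge0$ for $1\le l<m_0$;
- $1-C2^{-m_0/4}$ for $l=0$.

Now let $\theta_m=(0,2^{-m}s_x,\beta)$, whose smoother is $A_mM_\beta^2$. As $M_\beta$ is a self-adjoint contraction commuting with $A_m$,

$$\langle u,Q_mu\rangle\le J(\theta_m)\le F(N)+mp\Delta^*(N).$$

Averaging proves (a).

For (b), take the covariate scale of $\theta$, $\beta=b$, and $m_0$ a large constant. The kernel of $M_b^2$ is nonnegative and is at least $c/|b|$ within a cell. Hence $\|\Pi M_bg\|^2=\langle\Pi g,M_b^2\Pi g\rangle\ge cS$.

For (c), if $F$ is bounded, then (a) and Fatou's lemma give $g\in L^2$. If $g\in L^2$, then $J=\|g\|^2-\|g-Tg\|^2$, and $Tg\to g$ in $L^2$ as $\theta\to0$. ∎

### A.2 The Criterion

Put $\ell=\log^2n$, $K_{ij}=K(X_i,X_j)$ and $W_{ij}=K_{ij}/\sum_{l\ne i}K_{il}$ for $j\ne i$. Let $\Omega_n$ be the event that every dyadic covariate cell of volume at least $\ell/n$ contains between half and twice its expected number of observations. There are polynomially many such cells, so Chernoff's bound gives $P(\Omega_n^c)\le e^{-c\ell}$ for large $n$.

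If $k\ge1$, any covariate cell of $\theta$ can be enlarged to volume at least $\ell/n$ by a total factor at most $C\ell$. No enlargement is needed if $k\ge C\ell$. On $\Omega_n$, therefore,

$$\sum_{l\ne i}K_{il}\ge e^{-C\ell^2};\qquad\sum_{l\ne i}K_{il}\ge\sum_{l\ne i}K_{il}^2\ge ck\ \text{ if }k\ge C\ell.\tag{12}$$

**Lemma A.2** *There is a finite constant $F_0\le F(\infty)$, equal to $\|g\|^2$ if $g\in L^2$, with the following property. With probability tending to one, for all $\theta\in\Theta_n$ with $v\le n^{1/5}$,*

*(a) $|CV(\theta)+J(\theta)|\le Cv+n^{-1/40}(1+S)$;*

*(b) $CV(\theta)\ge cv-\max\{J(\theta),F_0\}-n^{-1/40}(1+S)$.*

**Proof:** *Case 1: $|b|\ge n^{-3/10}$.*

*Concentration.* We use the cone argument of Stone (1977). Divide the coordinates by $h$, and cover $\mathbb R^p$ by finitely many cones of angular diameter at most $60^\circ$ with apex $X_j$. Within one cone and one category, order the other observations by distance from $X_j$. If $X_i$ is the $m$th, then $K_{il}\ge K_{ij}$ for each predecessor $X_l$, so $W_{ij}\le1/m$. Thus $\sum_iW_{ij}\le C\log n$ for every sample.

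Deleting $Z_j$ changes $\hat g_{-i}(\cdot|X_i)$ by at most $CW_{ij}/|b|$ in supremum norm. Replacing $Z_j$ therefore changes $CV$ by at most $C\log n/(n|b|)$, and

$$P(|CV-E\,CV|>n^{-1/10})\le2\exp(-cn^{1/5}/\ell).$$

By (12), $CV$ is Lipschitz in $(\lambda,1/h,b)$ on $\Omega_n$, with constant $e^{C\ell^2}$. Also $|CV|\le Cn^{3/10}$ always. Round $\lambda$ and $1/h$ down, and $b$ up, to a grid with $e^{C'\ell^2}$ points. A union bound gives $|CV-E\,CV|\le2n^{-1/10}$ uniformly, with probability tending to one.

*The mean.* Let $\check g$ be the estimator based on $n-1$ observations, and let $m=E\check g$. Then

$$E\,CV=\|m\|^2-2\langle g,m\rangle+\int\mathrm{Var}\,\check g\,d\nu.\tag{13}$$

Fix $x,x'$ with $a=K(x,x')>0$, and let $r^2=\sum_t(x_t-x_t')^2/h_t^2$. Let $D$ be a sum of $n-2$ independent copies of $K(x,X)$, with mean $\bar D\asymp k$. Put $V=a/(a+D)$.

If $D\ge\bar D/2$, then $V\le Ca/k$. The opposite event has probability at most $e^{-ck}$. For $r\ge1$, the points of the cube within scaled distance $r/2$ of $x$ have volume at least $cr|h|$. So, except with probability $e^{-ckr}$, this set contains an observation of the category of $x$, and then $V\le e^{-3r^2/8}$. These bounds together give $EV^2\le Ck^{-2}e^{-cr}$.

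Now use the identity

$$EV=\frac a{\bar D}-\frac{a^2}{\bar D^2}+\frac{E[V(a+D-\bar D)^2]}{\bar D^2}$$

and the bound $E(a+D-\bar D)^4\le Ck^2$. For small $\gamma$ they yield $|(n-1)EV-a/\mu(x)|\le CG_x/k$. Hence $|m(z)-Tg(z)|\le Ck^{-1}EG(z,Z)$. The convolution of two envelopes is at most a constant times the envelope with $\gamma/2$, so (10) gives

$$\|m\|^2-2\langle g,m\rangle=-J+O(S/k),\qquad S/k=v|b|S.\tag{14}$$

*The variance.* When the denominator is positive,

$$\check g-Tg=\frac{\sum_jK(x,X_j)\{L(y,Y_j)-Tg\}}{\sum_jK(x,X_j)},$$

and the numerator has independent centred terms. The event that the denominator exceeds half its mean thus contributes at most $Cv$ to the integrated mean square. Its complement contributes at most $Ce^{-ck}/|b|\le Cv$.

For a lower bound, put

$$\sigma^2(x)=\tfrac12E\Big[\int\{L(y,Y)-L(y,Y')\}^2dy\,\Big|\,X=x\Big].$$

Since all $b_t\le1$ and $q\ge1$,

$$E\sigma^2(X)\ge c|b|^{-1}E\big(1-e^{-\sum_t(Y_t-Y_t')^2/4}\big)\ge c/|b|.\tag{15}$$

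Conditioning on the covariates and applying Jensen's inequality to the denominator gives

$$\int\mathrm{Var}\,\check g\,d\nu\ge(n-1)\int\frac{E[K(x,X)^2\sigma^2(X)]}{(1+\bar D)^2}f(x)\,dx\ge cv.$$

Part (a) follows from (11), (13), (14) and the upper variance bound. For (b), if $g\in L^2$, use $\|m\|^2-2\langle g,m\rangle\ge-\|g\|^2$. Otherwise $F(\infty)=\infty$. By (11), the error in (14) is absorbed by the variance when $|b|$ is below some constant $b_0$. When $|b|\ge b_0$, we have $2\langle g,m\rangle\le C/b_0$, and we take this bound as $F_0$.

*Case 2: $|b|<n^{-3/10}$.* Here $k\ge n^{1/10}$. Bernstein's inequality and a polynomial grid give

$$\sum_{l\ne i}K_{il}=(n-1)\mu(X_i)\{1+O(n^{-1/30})\}$$

uniformly in $i$ and $\theta$, with probability tending to one.

Expand the square in $\hat I_1$. By (12), the diagonal terms have a sum between $cv$ and $Cv$. All terms are nonnegative. So, up to factors $1+O(n^{-1/30})$, $\hat I_2$ and the rest of $\hat I_1$ equal the U-statistics with kernels

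$$T(Z_1,Z_2),\qquad\int T((X_1,y),Z_2)\,T((X_1,y),Z_3)\,dy.$$

Their means are $\langle g,Tg\rangle$ and $\|Tg\|^2$. The kernels are dominated by $CG(Z_1,Z_2)$ and $CG_x(X_1,X_2)G(Z_2,Z_3)$ respectively.

By (10), these dominating functions have means at most $CS$. Their conditional means given one, two or three arguments are at most $C\sqrt{NS}$, $CN$ and $CNn$ respectively. Hoeffding's variance formula therefore bounds the variance of either U-statistic by

$$CS\big(\sqrt{NS}/n+N/n^2\big)\le Cn^{-1/2}(S+v)^2.$$

At a fixed scale, the parameters $(\lambda,s_t/h_t,s_t/b_t)$ range over a box with sides of order one. All mixed derivatives of the two kernels in these parameters have the same dominating functions, up to constants. They thus obey the same variance bound. On such a box,

$$\sup|u|\le C\sum_{\alpha:\ \alpha_j\in\{0,1\}}\int|\partial^\alpha u|.$$

The expected supremum of each centred U-statistic at one scale is hence at most $Cn^{-1/4}(S+v)$. There are $O(\log^dn)$ scales. By Markov's inequality, all deviations are at most $n^{-1/5}(S+v)$ with probability tending to one. Both (a) and (b) follow. ∎

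**Lemma A.3** *Suppose that $S(\theta)\le C\log(2N(\theta))$ for all $\theta$. Then, with probability tending to one, $CV(\theta)>0$ for all $\theta\in\Theta_n$ with $v>n^{1/5}$.*

**Proof:** Work on $\Omega_n$, and put $u_{ij}=\sum_t|X_{it}-X_{jt}|/\bar h_t$. By (12), $W_{ij}\le Ck^{-1}e^{-cu_{ij}^2}$ if $k\ge C\ell$. Otherwise $W_{ij}\le\min(1,e^{C\ell^2-cu_{ij}^2})$. In both cases

$$W_{ij}\le C\ell k^{-1}e^{-u_{ij}/\ell}.$$

The observations with $u_{ij}>\ell^2$ thus have total weight $o(1)$, and there are at most $Ck\ell^{2p+1}$ others. By the Cauchy–Schwarz inequality,

$$\hat I_1\ge c|b|^{-1}\min_i\sum_jW_{ij}^2\ge cv\ell^{-2p-1}.$$

Throughout one scale, $\hat I_2\le C\ell n^{-2}\sum_{i\ne j}G(Z_i,Z_j)$, where $G$ has bandwidths $s$ and $\gamma=1/(2\ell)$. By (10), this bound has mean at most $C\ell^{d+1}S$. At most $(m+1)^d$ scales have volume $2^{-m}$. By Markov's inequality, the probability of failure is at most

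$$P(\Omega_n^c)+C\ell^C\sum_{2^m\ge n^{6/5}}(m+1)^{d+1}n2^{-m}\to0.\qquad∎$$

### A.3 The Total Variation Error

**Lemma A.4** *Let $\theta_n\in\Theta_n$ be arbitrary random parameters.*

*(a) If $v(\theta_n)=o_p(1)$, then $\|\hat g_{\theta_n}-T_{\theta_n}g\|_1=o_p(1)$.*

*(b) If $\|\hat g_{\theta_n}-g\|_1=o_p(1)$, then $v(\theta_n)=o_p(1)$.*

**Proof:** Put $\tilde g(z)=n^{-1}\sum_jT(z,Z_j)$ and $w(x)=\int\tilde g\,dy$, so that $\tilde g=w\hat g_\theta$. Consider

$$\|\tilde g-Tg\|_1,\qquad\Phi=\|\tilde g-wg\|_1,\qquad\Psi_M=\int(w-M)_+f\,dx.$$

As in Devroye (1991), each changes by at most $C/n$ when one observation is replaced. On $\{v\le n\}$, each is Lipschitz in $(\lambda,1/h,b)$ with a constant polynomial in $n$. So each is uniformly within $o_p(1)$ of its mean there. For $\Psi_M$ this holds on all of $\Theta_n$, since it does not involve $b$. Also $E\Psi_M\le C/M$, because $Ew^2\le C$.

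(a) We have $\int|\hat g_\theta-\tilde g|\,dy\le|1-w|\le\int|\tilde g-Tg|\,dy$. Thus $\|\hat g_\theta-Tg\|_1\le2\|\tilde g-Tg\|_1$. Since $\mathrm{Var}\,\tilde g\le Cv\,Tg$,

$$E\|\tilde g-Tg\|_1\le CM^{q/2}v^{1/2}+2\int_{|y^c|>M}Tg\,d\nu.$$

The last term tends to zero as $M\to\infty$, uniformly in $\theta$, because $b_t\le1$. This proves (a).

(b) Since $\Phi\le M\|\hat g_\theta-g\|_1+2\Psi_M$, we have $\Phi(\theta_n)=o_p(1)$.

First suppose $v>n$, and let $U$ be the union of the occupied cells. Then $\nu(U)\le C/n$ and $\int_U\tilde g\,d\nu\ge c$, whereas $\int_Uwg\,d\nu\le M\int_Ug\,d\nu+\Psi_M$. Taking $M$ large shows that $\Phi\ge c/2$ for all such $\theta$, with probability tending to one.

It remains to prove $E\Phi\ge c\min(v,1)$. Let

$$\eta_j(z)=T(z,(X_j,Y_j))-T(z,(X_j,Y_j')),\qquad\tau(z)=E\eta_1(z)^2/N.$$

The $\eta_j$ are independent, centred and bounded by $CN$. Use symmetrization and Hölder's inequality in the form $E|\zeta|\ge(E\zeta^2)^{3/2}(E\zeta^4)^{-1/2}$. This gives

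$$2E\Phi\ge\int E\Big|\frac1n\sum_j\eta_j\Big|\,d\nu\ge c\int\min(\sqrt{v\tau},\tau)\,d\nu\ge c\int\min(v,\tau)\,d\nu.$$

By (15), $\int\tau\,d\nu\ge c$. Also $\tau\le C\,Tg$, and by Jensen's inequality $\int(Tg-M)_+d\nu\le C\int(g-M)_+d\nu$, which tends to zero as $M\to\infty$. Hence $\int\min(\tau,M)\,d\nu\ge c/2$ for some fixed $M\ge1$. The inequality $\min(v,\tau)\ge\min(v,1)\min(\tau,M)/M$ finishes the proof. ∎
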